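# STRONG LOCAL OPTIMALITY OF PERIODIC ORBITS OF CONTROLLED SEMILINEAR PARABOLIC EQUATIONS: SECOND ORDER CONDITIONS UNIFORM IN THE PERIOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize quadratic growth at strong local minimizers of time-periodic control problems for semilinear parabolic equations with bounded states. The equation need not be well posed, and the control cost may be nonconvex, nonsmooth and infinite-valued. We assume that this cost has one-sided second order limits at the reference control, and a two-sided quadratic expansion bound on a part of the control region of positive measure. The characterization covers competitors of all multiples of the period, with constants independent of the multiple. For autonomous problems, at a nonstationary orbit whose control is Lipschitz in time, it holds modulo changes of phase, with prescribed or free period. Under strict complementarity, the uniform condition for forced problems and for free period problems reduces to a Floquet test on one period.

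## 1. INTRODUCTION

**Notation:** The set $\Omega\subset\mathbb R^N$, $N\ge1$, is bounded, connected, open and of class $C^2$, and $m$ is the indicator function of a nonempty open set $\omega\subset\Omega$. The scalar product of $H=L^2(\Omega)$ is $\langle\cdot,\cdot\rangle$. The operator
$$Ay=-\sum_{i,j}(a_{ij}y_{x_i})_{x_j}+\sum_i b_iy_{x_i}$$
and its formal adjoint $A^*$ carry homogeneous Dirichlet conditions. Here $(a_{ij})$ is symmetric and uniformly elliptic, $a_{ij}\in C^2(\bar\Omega)$ and $b_i\in C^1(\bar\Omega)$.

For $\tau>0$, put $Q_\tau=(\mathbb R/\tau\mathbb Z)\times\Omega$. Let $Y^r_\tau$ consist of the $\tau$-periodic functions in $W^{1,r}(0,\tau;L^r)\cap L^r(0,\tau;W^{2,r}\cap W_0^{1,r})$, and let $Y_\tau=Y_\tau^2$. The corresponding Hilbert space on a bounded interval $I$, without periodicity, is $Y(I)$. We fix $q>N+2$, so that $Y^q_\tau\subset C(\bar Q_\tau)$. Unlabelled integrals and the $L^2$ norm $\|\cdot\|$ refer to one period of the functions concerned. Primes and dots denote time derivatives.

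**Problem:** Let $f,g,h$ be functions of $(t,x,\cdot)$ that are $T$-periodic in $t$. We usually omit $(t,x)$. Problem $(P)$ is to minimize
$$J(y,u)=\int_{Q_T}[g(y)+h(u)]$$
over the $T$-periodic solutions of
$$y'+Ay+f(y)=mu.\tag{1.1}$$
Control constraints are imposed by letting $h$ take the value $+\infty$. We also compare with solutions of other periods, using the following notions.

**(a₁)** An *admissible pair of period $\tau$* is a solution $(y,u)\in (Y_\tau\cap L^\infty)\times L^2(Q_\tau)$ of (1.1) with $h(u)$ integrable. One admissible pair $(y^*,u^*)$ of period $T$ is fixed throughout. We put
$$\mathcal D(y,u)=\int_{Q_\tau}[g(y)+h(u)]-\frac{\tau}{T}J(y^*,u^*).$$
Thus $\mathcal D\ge0$ means that the average cost of $(y,u)$ is at least that of $(y^*,u^*)$.

**(a₂)** For an integer $k\ge1$, the allowed periods and the *$k$-phases* of a pair depend on which of three cases is considered.

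- **(F)** Forced case: $\tau=kT$, and the only $k$-phase is $\theta(t)=t$.
- **(A)** Autonomous case with free period: $\tau$ is arbitrary, and a $k$-phase is any Lipschitz function with $\theta(t+\tau)=\theta(t)+kT$.
- **(A₀)** Autonomous case with prescribed period: as (A), but with $\tau=kT$.

In (A) and (A₀) we require that $f,g,h$ do not depend on $t$, that $\dot y^*\not\equiv0$, and that $\dot u^*\in L^\infty$.

**(a₃)** Let $\mathcal N_k(\delta)$ be the set of admissible pairs that have a $k$-phase with $\|y-y^*\circ\theta\|_\infty+\|\theta'-1\|_\infty\le\delta$. This does not require the control to be close to $u^*$. Taking the infimum over all $k$-phases, define
$$d_k(y,u)^2=\inf_\theta\big\{\|y-y^*\circ\theta\|^2+\|u-u^*\circ\theta\|^2+\|\theta'-1\|^2\big\}.$$
Fix a set $\mathcal K$ of positive integers with $1\in\mathcal K$. For $\sigma\ge0$, *property $(G_\sigma)$* means that, for some $\delta>0$,
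$$\mathcal D(y,u)\ge\sigma\, d_k(y,u)^2\qquad\text{for all }k\in\mathcal K,\ (y,u)\in\mathcal N_k(\delta).$$
So $(G_0)$ is *strong local optimality*, and $(G_\sigma)$ with $\sigma>0$ is *quadratic growth*, uniform in $k\in\mathcal K$.

**(a₄)** Let $L=\partial_t+A+f_y(y^*)$ and $L^*=-\partial_t+A^*+f_y(y^*)$. A *costate* is a function $p^*\in Y_T$ with
$$L^*p^*=-g_y(y^*)\tag{1.2}$$
such that, for a.e. $(t,x)$ and all $\xi\in\mathbb R$,
$$E(\xi):=h(u^*+\xi)-h(u^*)-mp^*\xi\ge0.\tag{1.3}$$
In the autonomous cases we put $\Lambda=T^{-1}\int_0^T\langle p^*,\dot y^*\rangle\,dt$.

**Assumptions:** The following hold throughout.

**(H1)** The functions $f$ and $g$ are measurable in $(t,x)$ and $C^2$ in $y$. For $y$ in bounded sets, they and their first two derivatives are bounded, and $f_{yy},g_{yy}$ are uniformly continuous in $y$, uniformly in $(t,x)$.

**(H2)** The function $h$ is Borel, lower semicontinuous in $u$, and takes values in $(-\infty,+\infty]$. For a.e. $(t,x)$ and every $b\in\mathbb R$, the quotient $[h(u^*+\xi)-h(u^*)-b\xi]/\xi^2$ has limits in $[-\infty,+\infty]$ as $\xi\to0^+$ and as $\xi\to0^-$.

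**(H3)** There are a $T$-periodic set $G\subset\mathbb R\times\omega$ of positive measure, a $T$-periodic function $\beta\in L^\infty(G)$ and $K>0$ such that
$$|h(u^*+\xi)-h(u^*)-\beta\xi|\le K\xi^2\quad\text{on }G,\ \text{ for }|\xi|\le1/K.\tag{1.4}$$

Three comments clarify these hypotheses.

**(b₁)** No growth or sign condition is imposed on $f$, so a control may have no periodic state, or several. The limits in (H2) exist for piecewise $C^2$ costs, with jumps and infinite pieces allowed, and for $|u|^r$ with $r>0$. If $h$ is a $C^2$ function restricted to an interval, (H3) says that the constraint is inactive on a subset of $(0,T)\times\omega$ of positive measure.

**(b₂)** Hypothesis (H3) cannot simply be dropped. Let $A=-\Delta$, with first eigenvalue $\lambda_1$. Take $f=y^2-\lambda_1y$ and $g=y$, and let $h=u^2$ for $u\le0$ and $h=+\infty$ otherwise. Testing (1.1) with the first eigenfunction shows that $0$ is the only admissible state. Hence $(0,0)$ has property $(G_1)$ in case (F), although (1.2) has no solution. An elliptic example of the loss of normality is in [18].

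**(b₃)** In the autonomous cases, $\dot u^*\in L^\infty$ follows from condition (W) below. Indeed, using (W) at two times gives $2\kappa|u^*(t)-u^*(t')|\le|p^*(t)-p^*(t')|$. Thus $\dot u^*\in L^q$. This is all that the proof of Lemma 2.1(i) needs, and that lemma shows that $\dot p^*$ is bounded.

**Main results:** Given a costate, put
$$\alpha_\pm=\lim_{\xi\to0^\pm}\frac{2E(\xi)}{\xi^2}\in[0,\infty],\qquad \alpha[v]=\alpha_+(v^+)^2+\alpha_-(v^-)^2,\qquad c=g_{yy}(y^*)+p^*f_{yy}(y^*),$$
with $\infty\cdot0=0$. The *critical cone* $\mathcal C_k$ consists of the $kT$-periodic triples $(z,v,\eta)\in Y_{kT}\times L^2(Q_{kT})\times L^2(0,kT)$ such that
$$Lz+\eta\dot y^*=mv,\qquad\int\alpha[v]<\infty,$$
where $\eta=0$ in case (F) and $\int_0^{kT}\eta=0$ in case (A₀). Define
$$\mathcal Q(z,v,\eta)=\int\big(\alpha[v]+cz^2-2\eta\dot p^*z\big),\qquad [z,\eta]^2=\inf_{\chi}\big\{\|z-\chi\dot y^*\|^2+\|\eta+\chi'\|^2\big\},$$
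where $\chi$ ranges over $H^1(\mathbb R/kT\mathbb Z)$. In case (F), all terms containing $\eta$ are absent and $[z,\eta]=\|z\|$. We consider two conditions.

**(W)** There is $\kappa>0$ such that $E(\xi)\ge\kappa\xi^2$ for a.e. $(t,x)$ and all $\xi$.

**(C)** There is $\gamma>0$ such that $\mathcal Q(z,v,\eta)\ge\gamma[z,\eta]^2$ on $\mathcal C_k$ for every $k\in\mathcal K$.

**Theorem 1.1.** *Assume (H1)–(H3), and consider any of the cases (F), (A), (A₀).*

*(i) If $(G_\sigma)$ holds with $\sigma\ge0$, there is a unique costate. It satisfies $\Lambda=0$ in case (A), and*
$$E(\xi)\ge\sigma\xi^2,\qquad \mathcal Q(z,v,\eta)\ge2\sigma[z,\eta]^2\quad\text{on }\mathcal C_k,\ k\in\mathcal K.$$

*(ii) Property $(G_\sigma)$ holds for some $\sigma>0$ if and only if there is a costate satisfying (W), (C) and, in case (A), $\Lambda=0$.*

The next result replaces (C) by strict positivity on a single period. For $|\rho|=1$, a complex function $F$ is called *$\rho$-periodic* if $F(t+T)=\rho F(t)$.

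**Theorem 1.2.** *Assume (H1)–(H3), and let $p^*$ be a costate satisfying (W).*

*(i) Let $\mathcal K=\{1\}$. In case (F), (C) holds if and only if $\mathcal Q>0$ on $\mathcal C_1\setminus\{0\}$. In cases (A) and (A₀), (C) holds if and only if $\mathcal Q>0$ at each element of $\mathcal C_1$ that has constant $\eta$ and is not a multiple of $(\dot y^*,\dot u^*,0)$.*

*(ii) Let $\mathcal K=\mathbb N$ in case (F) or (A), and suppose that $\alpha_+=\alpha_-=:\alpha$ a.e. Then (C) holds if and only if the condition in (i) holds and, for every $\rho\ne1$ with $|\rho|=1$,*
$$\int_0^T\!\!\int_\Omega\big(\alpha|v|^2+c|z|^2\big)>0$$
*for all nonzero $\rho$-periodic solutions of $Lz=mv$ with $z\in Y(0,T)$ and $\int_0^T\!\int_\Omega\alpha|v|^2<\infty$.*

For a $C^2$ cost with box constraints, $\mathcal C_1$ in case (F) is the usual critical cone, and $\alpha_+=\alpha_-$ is strict complementarity.

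**(c₁)** Liu and Wang [14] treat case (F) with $\mathcal K=\{1\}$, $N\le3$, polynomial growth of $f$ and $g$, quadratic $h$ and no control constraints. They derive growth in a $Y_T\times L^2$ neighbourhood from coercivity of $\mathcal Q$, and show that $\mathcal Q\ge0$ is necessary. Their notes (b₄), (c₁) and (c₂) raise the questions of more general control costs, strong minimizers and box constraints. Theorem 1.1 answers these questions under (H1)–(H3). Corollary 5.2 shows that their sufficient condition is also strengthened in their own setting, where competing states may be unbounded.

**(c₂)** For autonomous data, the sufficient condition of [14] fails at every nonstationary extremal, because time shifts have the same cost. Theorems 1.1 and 1.2 give the exact replacement.

**(c₃)** The choice of $\mathcal K$ matters. A strict minimizer of period $T$ may fail to be a local minimizer of period $2T$ (Example 5.3).

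**Motivations:** A periodic regime is meant to be repeated. It should therefore be compared with regimes that close up only after many turns and, in an autonomous system, with regimes that slowly gain or lose phase. Applying a fixed period theorem on each interval $(0,kT)$ gives neighbourhoods and constants that may degenerate as $k\to\infty$. Moreover, the phase of a competitor need not stay near any single shift.

**Strategy and novelty:** Following Lions [13] and [14], we regard the state and the control as independent variables. Three ingredients give uniformity in $k$.

- A feedback equation selects a phase for each competitor, however many turns it makes (Lemma 3.1).
- Unique continuation gives a correction of the linearized equation whose bound is independent of $k$ (Lemma A.2).
- The control deviation is split period by period. The part on which $h$ has no usable second order expansion is small in a dual norm, even when the control is far from $u^*$ (Proposition 3.2).

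To our knowledge, the resulting characterization for nonstationary orbits is new, including its uniformity in $k$.

**Previous works:** First order conditions for $(P)$ are in [19], and the closest second order result is [14]. From the latter we take the plan of approximating a deviation by a critical direction. Vexler [18] obtained normal multipliers and no-gap conditions for nonmonotone elliptic equations with box constraints and quadratic cost. He assumes an inactive set of positive measure and uses unique continuation; (H3) and its use are the parabolic counterparts.

Strong minima for well-posed equations are studied in [3, 4, 7]. Splitting a control deviation into small and large parts, and treating a change of time as a control, are classical devices [6, 15]. The function $\alpha[\cdot]$ is a pointwise second derivative in the spirit of [16, Chapter 13].

For ordinary differential equations, time shifts, free periods and repeated periodic processes were studied through Riccati equations and monodromy matrices in [17, 20]; see also [1, 10]. Theorem 1.2(ii) is an analogue, for nonstationary orbits, of the frequency test for steady states in [5]. Phase modulation is a standard tool for period-uniform stability estimates for wave trains [11].

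**Plan of the work:** Section 2 proves the first order statements of Theorem 1.1. Sections 3 and 4 prove the second order sufficient and necessary conditions. Section 5 contains the proof of Theorem 1.2, the comparison with [14] and two examples. The Appendix collects the results on the linearized equation.

## 2. FIRST ORDER OPTIMALITY CONDITION

We first express a competitor in the time of the reference pair. Let $(y,u)$ be admissible, with a $k$-phase satisfying $\|\theta'-1\|_\infty\le1/3$. With $s=\theta(t)$, put
$$z(s)=y(t)-y^*(s),\qquad v(s)=u(t)-u^*(s),\qquad\eta(s)=1-\frac{dt}{ds}.$$
We call this $kT$-periodic triple the *deviation*. It satisfies $\int_0^{kT}\eta=kT-\tau$ and
$$z'+\eta\dot y^*+(1-\eta)\big[Az+\tilde f(z)-mv\big]=0,\qquad\tilde f(z):=f(y^*+z)-f(y^*).\tag{2.1}$$
Conversely, take a solution of (2.1) with $z\in Y_{kT}\cap L^\infty$, $v\in L^2$ and $h(u^*+v)$ integrable. If $\eta$ is uniformly small and restricted as in $\mathcal C_k$, this solution is the deviation of an admissible pair.

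**Lemma 2.1.** *Let $p^*\in Y_T$ solve (1.2), and put*
$$R(z)=g(y^*+z)-g(y^*)-g_y(y^*)z+p^*\big[\tilde f(z)-f_y(y^*)z\big].$$

*(i) We have $p^*\in Y^q_T$. In the autonomous cases, $\dot y^*,\dot p^*\in Y^q_T$ and*
$$L\dot y^*=m\dot u^*,\qquad L^*\dot p^*=-c\dot y^*.\tag{2.2}$$

*(ii) If $\eta=0$, or if $p^*$ is a costate, then*
$$\mathcal D(y,u)=\int(1-\eta)\big[E(v)+R(z)\big]-\int\eta\dot p^*z+\Lambda\int_0^{kT}\eta\,ds.\tag{2.3}$$

*Proof.* The regularity of $p^*$ follows from fact (S1) of the Appendix. Differentiating (1.1) and (1.2) in time gives (2.2) in the sense of transposition. Then (S1) applies, first to $\dot y^*$ and then to $\dot p^*$.

For (ii), let $\ell(s)=\int_\Omega[g(y^*)+h(u^*)]\,dx$. Write $\mathcal D$ in the variable $s$, and add the integral of (2.1) against $p^*$. Use (1.2) and
$$\int p^*z'=-\int(1-\eta)\dot p^*z-\int\eta\dot p^*z.$$
This yields (2.3) with its last term replaced by
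$$\int_0^{kT}\eta\,\big[\langle p^*,\dot y^*\rangle-\ell+J(y^*,u^*)/T\big]\,ds.$$
The bracket has mean $\Lambda$. It remains to show that it is constant when the problem is autonomous and $p^*$ is a costate.

For a.e. $x$, continuity of $u^*,p^*$ in time and lower semicontinuity of $h$ extend (1.3) to every $t$. Hence
$$mp^*(t)\,[u^*(t')-u^*(t)]\le h(u^*(t'))-h(u^*(t))\le mp^*(t')\,[u^*(t')-u^*(t)].$$
So $h(u^*)$ is Lipschitz in time, and
$$\partial_t h(u^*)=mp^*\dot u^*.\tag{2.4}$$
By (1.2) and (2.2),
$$\ell'=-\langle L^*p^*,\dot y^*\rangle+\langle p^*,L\dot y^*\rangle=\langle p^*,\dot y^*\rangle'.\qquad\square$$

**Lemma 2.2.** *In the autonomous cases, let $(z,v,\eta)$ be a deviation and put $\varrho=\|z\|+\|v\|+\|\eta\|$. Then*
$$d_k^2=\inf_\chi\int_0^{kT}(1-\eta)\Big\{\|z+y^*-y^*(s+\chi)\|_H^2+\|v+u^*-u^*(s+\chi)\|_H^2+\frac{(\eta+\chi')^2}{(1-\eta)^2}\Big\}ds,\tag{2.5}$$
*where $\chi$ ranges over the $kT$-periodic Lipschitz functions with $\|\chi\|_\infty\le C_k\varrho$.*

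*Proof.* Every $k$-phase has the form $\theta+\chi\circ\theta$, which gives (2.5) without the bound on $\chi$. It suffices to consider those $\chi$ for which the integral does not exceed its value at $\chi=0$. For these, $\|\chi'\|\le C\varrho$, so $\chi$ is uniformly within $C_k\varrho$ of a constant $\chi_0$.

The pair $\Gamma=(y^*,u^*)$ is Lipschitz in time. Therefore $\|\Gamma(\cdot+\chi_0)-\Gamma\|\le C_k\varrho$. Let $T_0$ be the least period of $\Gamma$. The continuous $T_0$-periodic function $r\mapsto\|\Gamma(\cdot+r)-\Gamma\|$ vanishes only on $T_0\mathbb Z$, and is asymptotic to $|r|\,\|\dot\Gamma\|$ at $0$. Thus $\operatorname{dist}(\chi_0,T_0\mathbb Z)\le C_k\varrho$. Subtracting a multiple of $T_0$ from $\chi$ does not change the integral. $\square$

**Theorem 2.3.** *Suppose that $(G_\sigma)$ holds with $\sigma\ge0$. Then there is a unique costate. It satisfies $E(\xi)\ge\sigma\xi^2$, and $\Lambda=0$ in case (A).*

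*Proof.* We work with $k=1$ and use the operator $S$ of Lemma A.3.

**Step 1.** *The adjoint equation.* Take $G'=G$ in Lemma A.3. For $\zeta\in Y_T^q$ and bounded $v$ vanishing off $G$, put
$$\mathcal J(\zeta,v)=\int g_y(y^*)\zeta+\int_G\beta v.$$
If $L\zeta=v$, apply Lemma A.3 to $\varepsilon(\zeta,v,0)$. By (1.4), it produces admissible pairs with $\mathcal D=\varepsilon\mathcal J(\zeta,v)+o(\varepsilon)$, for both signs of $\varepsilon$. Hence $\mathcal J(\zeta,v)=0$.

For general $(\zeta,v)$, this applies to $(\zeta,v)-S(L\zeta-v)$. Let $p^*\in L^2(Q_T)$ represent the bounded functional $-\mathcal J\circ S$. Then
$$\mathcal J(\zeta,v)=-\int p^*(L\zeta-v).$$
By (S1), $p^*\in Y^q_T$ solves (1.2). Also $p^*=\beta$ on $G$. Every costate equals $\beta$ on $G$, by (1.3) and (1.4), so uniqueness follows from Lemma A.2(i).

**Step 2.** *The pointwise inequality.* Suppose that it fails on a set of positive measure. By measurable selection and shrinking, there are a $T$-periodic set $B$ of positive measure, a measurable function $\xi$ and $M>0$ such that
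$$1/M\le|\xi|\le M,\qquad -M\le E(\xi)\le(\sigma-1/M)\xi^2\quad\text{on }B.$$
We may also arrange that $G'=G\setminus B$ has positive measure.

Choose $B_n\subset B$ with $0<|B_n|\to0$ in $Q_T$, and put $v_n=\xi1_{B_n}$. Lemma A.3, applied to $(0,v_n,0)$, gives deviations $(z_n,v_n+w_n,0)$. Here $\|z_n\|_\infty\to0$, $w_n$ vanishes off $G'$, and by (2.1),
$$(z_n,w_n)=S\big(mv_n-\tilde f(z_n)+f_y(y^*)z_n\big).$$
The operator $S$ is compact from $L^2$ to $L^2\times\mathcal W$, and $v_n/\|v_n\|\rightharpoonup0$. Since $\|\tilde f(z_n)-f_y(y^*)z_n\|\le o(1)\|z_n\|$, we obtain
$$\|z_n\|+\|w_n\|_\infty=o(\|v_n\|).$$
By (2.3) and (1.4), $\mathcal D\le(\sigma-1/M+o(1))\|v_n\|^2$.

On the other hand, $d_1^2\ge(1-o(1))\|v_n\|^2$. This is immediate in case (F). In the other cases it follows by restricting the second term of (2.5) to $B_n$. There $|v_n|\ge1/M$, while $u^*(s+\chi)-u^*\to0$ uniformly. We have contradicted $(G_\sigma)$.

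**Step 3.** *The free period.* In case (A), take $G'=G$ and $(\zeta,v)=S(-\dot y^*)$. Apply Lemma A.3 to $\varepsilon(\zeta,v,1)$. Formula (2.3) gives $0\le\mathcal D=\varepsilon T\Lambda+O(\varepsilon^2)$ for both signs of $\varepsilon$. Thus $\Lambda=0$. $\square$

## 3. SECOND ORDER SUFFICIENT OPTIMALITY CONDITION

In this section, constants $C$ are independent of $k$, of the competitor, and of $\varepsilon$ and $\delta$.

In the autonomous cases, fix a $T$-periodic $\psi\in C^1(\mathbb R;H)$ such that $n:=\langle\psi,\dot y^*\rangle$ has positive mean. A time mollification of $\dot y^*$ will do. For $kT$-periodic $F\in L^2$, the unique $kT$-periodic solution of $\chi'+n\chi=F$ is
$$\chi(s)=\int_0^\infty\exp\Big(-\int_{s-r}^sn\Big)F(s-r)\,dr.\tag{3.1}$$
The kernel is at most $Ce^{-r/C}$, so $\|\chi\|+\|\chi'\|\le C\|F\|$. In case (F), put $\psi=0$.

**Lemma 3.1.** *(i) For $kT$-periodic $z,\eta\in L^2$, with $\eta=0$ in case (F),*
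$$\|z\|+\|\eta\|\le C\big([z,\eta]+\|\eta-\langle\psi,z\rangle\|\big).\tag{3.2}$$

*(ii) If $\delta$ is small, independently of $k$, every pair in $\mathcal N_k(\delta)$ has a $k$-phase whose deviation satisfies $\|z\|_\infty\le C\delta$ and $\eta=\langle\psi,z\rangle$.*

*Proof.* Only the autonomous cases need proof. For any periodic $\chi$,
$$\chi'+n\chi=(\eta+\chi')-\langle\psi,z-\chi\dot y^*\rangle-(\eta-\langle\psi,z\rangle).$$
Estimate $\chi$ and $\chi'$ by (3.1), and write $z=(z-\chi\dot y^*)+\chi\dot y^*$ and $\eta=(\eta+\chi')-\chi'$. Taking the infimum over $\chi$ proves (i).

For (ii), let $\theta_0$ be a phase as in the definition of $\mathcal N_k(\delta)$. We seek a $k$-phase solving
$$\theta'=\Phi(t,\theta):=\big(1-\langle\psi(\theta),y(t)-y^*(\theta)\rangle\big)^{-1}.\tag{3.3}$$
Let $\mu>0$ be the $T$-periodic solution of $\mu'+n\mu=1$, and put $\theta_\pm=\theta_0\pm M\delta\,\mu(\theta_0)$. For fixed $M$ and small $\delta$, the function $\Phi$ is continuous, and Lipschitz in $\theta$, on a neighbourhood of the strip between $\theta_-$ and $\theta_+$. Uniformly in $t$, $k$ and $y$,
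$$\theta_\pm'=1\pm M\delta\,\mu'(\theta_0)+(\theta_0'-1)+o(\delta),$$
$$\Phi(t,\theta_\pm)=1\mp M\delta\,(n\mu)(\theta_0)+\langle\psi(\theta_\pm),y-y^*(\theta_0)\rangle+o(\delta).$$
Therefore
$$\pm\big(\theta_\pm'-\Phi(t,\theta_\pm)\big)\ge(M-C_0)\delta-o(\delta),$$
with $C_0$ independent of $M$. Fix $M=C_0+1$. For small $\delta$, the functions $\theta_-$ and $\theta_+$ are a subsolution and a supersolution of (3.3).

The continuous map $\theta(0)\mapsto\theta(\tau)-kT$ thus sends $[\theta_-(0),\theta_+(0)]$ into itself, and has a fixed point. Since $\Phi(t+\tau,\theta+kT)=\Phi(t,\theta)$, the corresponding solution is a $k$-phase. It satisfies $|\theta-\theta_0|\le C\delta$, so $\|z\|_\infty\le C\delta$. Finally, (3.3) says exactly that $\eta=\langle\psi,z\rangle$. $\square$

The next proposition is the main estimate. For a deviation, put
$$\mathcal E=\int E(v),\qquad\Theta=\mathcal E+\|z\|^2.$$

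**Proposition 3.2.** *Let $p^*$ be a costate satisfying (W). For each $\varepsilon\in(0,1)$ there is $\delta_1>0$, independent of $k$, with the following property. If a deviation satisfies $\|z\|_\infty+\|\eta\|_\infty\le\delta_1$, then there is $(\hat z,\hat v,\eta)\in\mathcal C_k$ with*
$$\|\hat z-z\|\le C\varepsilon\,\Theta^{1/2},\qquad\frac12\int\alpha[\hat v]\le\mathcal E+C\varepsilon\,\Theta.\tag{3.4}$$

*Proof.* Let $I_j=(jT,(j+1)T)$ for $0\le j<k$. A subscript $j$ on a norm or on $\mathcal E$ means restriction to $I_j\times\Omega$. By (W), $\kappa\|v\|_j^2\le\mathcal E_j$.

**Step 1.** *Residual estimates.* Equation (2.1) reads
$$Lz+\eta\dot y^*-mv=F_0:=\eta\big[Az+\tilde f(z)-mv\big]-\big[\tilde f(z)-f_y(y^*)z\big].$$
Let $\varphi\in Y(I_j)$. Since $\eta$ depends only on time, we can move $A$ onto $\varphi$. This gives
$$\Big|\int_{I_j}\langle F_0,\varphi\rangle\Big|\le C\delta_1(\|z\|_j+\|v\|_j)\|\varphi\|_{Y(I_j)}.\tag{3.5}$$
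Next, integrate $\langle Lz,\varphi\rangle$ by parts over $I_j$. All resulting terms, including the endpoint terms, are bounded by $C\delta_1\|\varphi\|_{Y(I_j)}$. Hence
$$\Big|\int_{I_j}\langle mv,\varphi\rangle\Big|\le C\delta_1(1+\|v\|_j)\|\varphi\|_{Y(I_j)}.\tag{3.6}$$

**Step 2.** *Splitting the control.* At a.e. point, every sufficiently small $\xi$ satisfies one of the inequalities
$$\tfrac12\alpha[\xi]\le(1+\varepsilon)E(\xi),\qquad \xi^2\le\varepsilon^2E(\xi).\tag{3.7}$$
The first holds on a side where $\alpha_\pm$ is finite, because $\alpha_\pm\ge2\kappa$. The second holds on a side where $\alpha_\pm$ is infinite. The sets on which this alternative fails for some $|\xi|\le r$ are measurable, by the projection theorem, and decrease to a null set as $r\to0$. So there are $r_0>0$ and a $T$-periodic set $B$, of measure at most $\varepsilon^{N+2}$ per period, such that the alternative holds off $B$ whenever $|\xi|\le r_0$.

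Call $I_j$ *light* if $\|v\|_j^2\le r_0^2\varepsilon^{N+2}$, and *heavy* otherwise. Put $v_1=v$ at those points of light intervals where $\frac12\alpha[v]\le(1+\varepsilon)E(v)$, and $v_1=0$ elsewhere. Let $v_2=v-v_1$. We claim that, for small $\delta_1$,
$$\Big|\int_{I_j}\langle mv_2,\varphi\rangle\Big|\le C\varepsilon\,\mathcal E_j^{1/2}\|\varphi\|_{Y(I_j)}.\tag{3.8}$$

On a light interval, the set $B'=B\cup\{|v|>r_0\}$ has measure at most $2\varepsilon^{N+2}$. Outside $B'$ we have $v_2^2\le\varepsilon^2E(v)$. By (S3) and Hölder's inequality,
$$\|1_{B'}\varphi\|_j\le C|B'|^{1/(N+2)}\|\varphi\|_{Y(I_j)}\le C\varepsilon\|\varphi\|_{Y(I_j)}.$$
These two bounds prove (3.8) there.

On a heavy interval, $v_2=v$ and $1\le r_0^{-1}\varepsilon^{-(N+2)/2}\|v\|_j$. Thus (3.6) gives (3.8), provided $\delta_1(1+r_0^{-1}\varepsilon^{-(N+2)/2})\le\varepsilon$.

**Step 3.** *Correction.* Put $F=F_0+mv_2$, so that $Lz+\eta\dot y^*-mv_1=F$. Sum (3.5) and (3.8) over $j$ and use the Cauchy–Schwarz inequality. In the dual norm of Lemma A.2, this gives $\|F\|_*\le C\varepsilon\Theta^{1/2}$.

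That lemma provides $\zeta$ and $w$, with $w=0$ off $G$, such that
$$L\zeta-w=-F,\qquad\|\zeta\|+\|w\|\le C\varepsilon\Theta^{1/2}.$$
Let $\hat z=z+\zeta$ and $\hat v=v_1+w$. Then $L\hat z+\eta\dot y^*=m\hat v$. Since $\alpha_\pm\le2K$ on $G$,
$$\int\alpha[\hat v]\le\int\alpha[v_1]+C\|w\|(\|v_1\|+\|w\|)\le2(1+\varepsilon)\mathcal E+C\varepsilon\Theta.\qquad\square$$

**Theorem 3.3.** *Suppose that a costate satisfies (W), (C) and, in case (A), $\Lambda=0$. Then $(G_\sigma)$ holds for some $\sigma>0$.*

*Proof.* Let $\varepsilon\in(0,1)$, and take $\delta$ small depending on $\varepsilon$. For $k\in\mathcal K$ and $(y,u)\in\mathcal N_k(\delta)$, use the phase of Lemma 3.1(ii). Then $\|\eta\|\le C\|z\|$ and $\|\eta\|_\infty\le C\delta$.

The last term of (2.3) vanishes in all three cases. By (H1), $R(z)=\frac12cz^2+o(z^2)$ uniformly. Hence
$$\mathcal D\ge\mathcal E+\frac12\int(cz^2-2\eta\dot p^*z)-\varepsilon\Theta.\tag{3.9}$$
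Proposition 3.2 and (C) now give
$$\mathcal D\ge\tfrac12\mathcal Q(\hat z,\hat v,\eta)-C\varepsilon\Theta\ge\tfrac\gamma2[\hat z,\eta]^2-C\varepsilon\Theta.$$
By (3.2),
$$\|z\|\le C[z,\eta]\le C[\hat z,\eta]+C\|\hat z-z\|.$$
Therefore $\|z\|^2\le C_1\mathcal D+C\varepsilon\Theta$ with a fixed $C_1>0$. Also, (3.9) gives $\mathcal E\le\mathcal D+C\|z\|^2+\varepsilon\Theta$. Combining the two,
$$\Theta\le C_2\mathcal D+C\varepsilon\Theta$$
with a fixed $C_2>0$. Choose $\varepsilon$ so that $C\varepsilon\le1/2$. Since $d_k^2\le C(\|z\|^2+\|v\|^2+\|\eta\|^2)\le C\Theta$, the theorem follows. $\square$

## 4. SECOND ORDER NECESSARY OPTIMALITY CONDITION

**Theorem 4.1.** *Suppose that $(G_\sigma)$ holds with $\sigma\ge0$, and let $p^*$ be the costate. Then $\mathcal Q(z,v,\eta)\ge2\sigma[z,\eta]^2$ on $\mathcal C_k$ for every $k\in\mathcal K$.*

*Proof.* Fix $k\in\mathcal K$ and $(z,v,\eta)\in\mathcal C_k$. Use Lemma A.3 with $G'=G$.

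**Step 1.** *Bounded directions.* Suppose that $v$ and $\eta$ are bounded and that, for some $M$,
$$E(rv)\le Mr^2\quad\text{for }0\le r\le1/M\tag{4.1}$$
holds a.e. off $G$. By (S1), $z\in Y^q_{kT}$. For small $\varepsilon>0$, Lemma A.3 gives solutions $(z_\varepsilon,v_\varepsilon,\varepsilon\eta)$ of (2.1) with
$$\|z_\varepsilon-\varepsilon z\|_\infty+\|v_\varepsilon-\varepsilon v\|_\infty=o(\varepsilon),\qquad v_\varepsilon=\varepsilon v\ \text{ off }G.$$
By (1.4) and (4.1), $0\le E(v_\varepsilon)\le C\varepsilon^2$. So these triples are deviations of pairs in $\mathcal N_k(\delta)$. Moreover, $E(v_\varepsilon)/\varepsilon^2\to\frac12\alpha[v]$ a.e. The last term of (2.3) vanishes, by Theorem 2.3 and the restrictions on $\eta$. Dominated convergence yields
$$\mathcal D=\tfrac12\varepsilon^2\mathcal Q(z,v,\eta)+o(\varepsilon^2).$$

We also have $d_k^2\ge\varepsilon^2[z,\eta]^2-o(\varepsilon^2)$. This is clear in case (F). In the other cases, the functions $\chi$ in (2.5) are $O(\varepsilon)$, so that uniformly
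$$z_\varepsilon+y^*-y^*(s+\chi)=\varepsilon z-\chi\dot y^*+o(\varepsilon).$$
Dropping the second term of (2.5) gives the bound. The assertion now follows from $(G_\sigma)$.

**Step 2.** *General directions.* Let $v_M=v$ where $|v|\le M$ and (4.1) holds, and $v_M=0$ elsewhere. Since $\alpha[v]<\infty$ a.e., these sets increase to a set of full measure. Let $\eta_M\to\eta$ be periodic mollifications; they have the same mean as $\eta$. Then
$$F_M=m(v_M-v)-(\eta_M-\eta)\dot y^*\to0\quad\text{in }L^2.$$
The triples $(z+S_1F_M,\ v_M+S_2F_M,\ \eta_M)$ belong to $\mathcal C_k$, satisfy the assumptions of Step 1, and converge to $(z,v,\eta)$ in $L^2$. The integrals of $\alpha[\cdot]$ converge off $G$ by monotone convergence, and on $G$ because $\alpha_\pm\le2K$ there. We can therefore pass to the limit. $\square$

Theorems 2.3, 3.3 and 4.1 together prove Theorem 1.1.

**Remark 4.2.** In case (F), the competitors used in Theorems 2.3 and 4.1 converge to $(y^*,u^*)$ in $Y_{kT}\times L^2$. With $\mathcal K=\{1\}$, the necessary conditions thus also hold at weak local minimizers in the sense of [14] that satisfy our assumptions. Likewise, quadratic growth in such a weak neighbourhood implies it in a strong one.

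## 5. TESTS ON ONE PERIOD AND EXAMPLES

When $\alpha_+=\alpha_-=\alpha$, let $\mathcal C^\rho$ be the space of complex $\rho$-periodic triples with $Lz+\eta\dot y^*=mv$ and $\int_0^T\!\int_\Omega\alpha|v|^2<\infty$. Their regularity is as in $\mathcal C_1$, and $\eta=0$ in case (F). On this space, put
$$\mathcal Q^\rho(z,v,\eta)=\int_0^T\!\!\int_\Omega\big(\alpha|v|^2+c|z|^2-2\dot p^*\operatorname{Re}(\bar\eta z)\big).$$

**Lemma 5.1.** *In the autonomous cases, let $p^*$ be a costate. For $\chi\in H^1(\mathbb R/kT\mathbb Z)$, the map*
$$(z,v,\eta)\mapsto(z-\chi\dot y^*,\ v-\chi\dot u^*,\ \eta+\chi')\tag{5.1}$$
*preserves $\mathcal C_k$ and $\mathcal Q$. If $\alpha_+=\alpha_-$ and $\chi$ is $\rho$-periodic, it preserves $\mathcal C^\rho$ and $\mathcal Q^\rho$.*

*Proof.* Fix a point $(t,x)$ at which $u^*$ is differentiable in time, the limits $\alpha_\pm$ exist, and (1.3) holds for all times. Almost every point qualifies. Write $\delta u=u^*(t')-u^*(t)$ and $\delta p=m[p^*(t')-p^*(t)]$. By (2.4) and an integration by parts,
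$$E(\delta u)=\int_t^{t'}m[p^*(r)-p^*(t)]\dot u^*(r)\,dr=\tfrac12m\dot p^*\dot u^*(t'-t)^2+o((t'-t)^2).$$
If $\dot u^*\ne0$, this gives $\alpha_+=\alpha_-=m\dot p^*/\dot u^*$.

Suppose that $\dot u^*=0$. Inequality (1.3) at time $t'$ gives
$$E(\xi)\ge E(\delta u)+\delta p\,(\xi-\delta u).$$
Take $t'=t+M\xi$, with $M\in\mathbb R$ arbitrary, and let $\xi\to0$. We get $\alpha_\pm\ge2Mm\dot p^*$. So either $m\dot p^*=0$ or $\alpha_\pm=\infty$.

In all cases, wherever $\alpha[v]<\infty$,
$$\alpha[v-\chi\dot u^*]=\alpha[v]-2\chi m\dot p^*v+\chi^2m\dot p^*\dot u^*.$$
Put $\zeta=\chi\dot y^*$ and $\pi=\chi\dot p^*$. By (2.2),
$$L\zeta=\chi m\dot u^*+\chi'\dot y^*,\qquad L^*\pi=-\chi c\dot y^*-\chi'\dot p^*.$$
Hence (5.1) preserves $\mathcal C_k$. On expanding, the change in $\mathcal Q$ is
$$\int\big[\pi L(\zeta-2z)-(\zeta-2z)L^*\pi\big]=0.$$
In the complex case, the change is the real part of the same integral over $(0,T)\times\Omega$, with $\bar\pi$ in place of $\pi$. It vanishes because $\bar\pi(\zeta-2z)$ is $T$-periodic. $\square$

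*Proof of Theorem 1.2.* Call two triples *equivalent* if they are related by (5.1); in case (F), equivalence means equality. Call a triple *normalized* if $\eta=\langle\psi,z\rangle$.

Each class contains exactly one normalized triple, obtained by solving $\chi'+n\chi=\langle\psi,z\rangle-\eta$. Formula (3.1) does this for $\rho$-periodic functions too. Both $\mathcal Q$ and $[z,\eta]$ are constant on classes. By (3.2), condition (C) is therefore equivalent to the existence of $\gamma'>0$ with
$$\mathcal Q\ge\gamma'\|z\|^2\quad\text{on the normalized triples of }\mathcal C_k,\ k\in\mathcal K.\tag{5.2}$$

**Step 1.** *Proof of (i).* For $k=1$, (5.2) implies that $\mathcal Q>0$ on nonzero normalized triples. Indeed, if $z=0$, then $\eta=0$ and $\mathcal Q\ge2\kappa\|v\|^2$.

Conversely, suppose that (5.2) fails. Take normalized triples with $\|z_i\|=1$ and $\limsup\mathcal Q(z_i,v_i,\eta_i)\le0$. By (W), $v_i$ is bounded in $L^2$, so $z_i$ is bounded in $Y_T$. Along a subsequence, $v_i$ converges weakly, and $z_i,\eta_i$ converge strongly in $L^2$. The functional $\int\alpha[\cdot]$ is convex and lower semicontinuous. The limit is thus a nonzero normalized critical triple with $\mathcal Q\le0$.

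In the autonomous cases, every class contains a triple with constant $\eta$. In the class of zero, these triples are exactly the multiples of $(\dot y^*,\dot u^*,0)$. This proves (i).

**Step 2.** *Sufficiency in (ii).* For $\rho\ne1$, the equation $\chi'=-\eta$ has a unique $\rho$-periodic solution. So each class in $\mathcal C^\rho$ contains exactly one triple with $\eta=0$. In view of Step 1, the condition in (ii) is equivalent to
$$\mathcal Q^\rho>0\ \text{ on the nonzero normalized triples of }\mathcal C^\rho,\quad\text{for all }|\rho|=1.\tag{5.3}$$

Assume (5.3). Repeat the compactness argument with multipliers $\rho_i\to\rho$, using (S2) to bound $z_i$ in $Y(I)$ for bounded intervals $I$. It gives one $\gamma'>0$ such that $\mathcal Q^\rho\ge\gamma'\int_0^T\|z\|_H^2$ on normalized triples, for all $\rho$.

A normalized triple $X\in\mathcal C_k$ is the sum of its components
$$X_\rho(t)=\frac1k\sum_{j=0}^{k-1}\rho^{-j}X(t+jT),\qquad\rho^k=1.$$
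These are normalized elements of $\mathcal C^\rho$. Parseval's identity gives $\mathcal Q(X)=k\sum_\rho\mathcal Q^\rho(X_\rho)$, and the same formula for $\|z\|^2$. Hence (5.2) holds for all $k$.

**Step 3.** *Necessity in (ii).* Assume (C), and let $(z,v,\eta)\in\mathcal C^\rho$ be normalized. Choose real numbers $\nu\to0$ such that $\rho e^{i\nu T}$ is a root of unity, of order $k=k(\nu)$.

The triple $e^{i\nu t}(z,v,\eta)$ is $kT$-periodic and solves the linearized equation up to the residual $i\nu e^{i\nu t}z$. By Lemma A.2(ii), this residual is removed by a correction of $(z,v)$ whose $L^2(Q_{kT})$ norm is $O(|\nu|\sqrt k)$ and whose control part vanishes off $G$. The real and imaginary parts of the corrected triple lie in $\mathcal C_k$.

Apply (C) and (3.2) to both parts, add, and divide by $k$. Since $\alpha\le2K$ on $G$, letting $\nu\to0$ gives
$$\int_0^T\|z\|_H^2\le C\,\mathcal Q^\rho(z,v,\eta).$$
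Together with (W), this proves (5.3). $\square$

We now return to the setting of [14], where competing states need not be bounded.

**Corollary 5.2.** *Assume the hypotheses of [14], and let $(y^*,u^*)$ be a normal extremal in the sense of that paper. Suppose that $\mathcal Q>0$ on $\mathcal C_1\setminus\{0\}$ in case (F). Then there are $r<\infty$, with $r=6$ if $N=3$, and $\delta,\sigma>0$ such that*
$$J(y,u)-J(y^*,u^*)\ge\sigma\big(\|y-y^*\|_{Y_T}^2+\|u-u^*\|^2\big)$$
*for every solution $(y,u)\in Y_T\times L^2(Q_T)$ of (1.1) with $\|y-y^*\|_{L^r(Q_T)}\le\delta$.*

*Proof.* The control $u^*$ is an affine function of $mp^*$. If $N=3$, then $Y_T\subset L^{10}$ and $f$ grows at most cubically. So $y^*\in Y_T^{10/3}\subset L^\infty$. If $N\le2$, boundedness follows in the same way, since $Y_T$ embeds in every $L^r$ with $r<\infty$. Thus (H1)–(H3) and (W) hold, and $\alpha_\pm=h''$ is a positive constant.

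Let $z=y-y^*$ and $v=u-u^*$. The growth hypotheses of [14] give
$$|\tilde f(z)-f_y(y^*)z|\le C(z^2+|z|^j),\qquad|R(z)-\tfrac12cz^2|\le C(|z|^3+|z|^{j+1})$$
for some $j\ge3$, with $j=3$ if $N=3$. Put $r=2j$, so that $Y_T\subset L^r$. Formula (2.3) with $\eta=0$ remains valid, and for $\delta\le1$,
$$\|Lz-mv\|\le C\delta\|z\|_{Y_T},\qquad|\mathcal D-\tfrac12\mathcal Q(z,v,0)|\le C\delta\|z\|_{Y_T}^2.$$
For small $\delta$, (S1) then gives $\|z\|_{Y_T}\le C(\|z\|+\|v\|)$. By Lemma A.2(ii), the pair $(z,v)$ is within $C\delta(\|z\|+\|v\|)$ of $\mathcal C_1$ in $L^2\times L^2$.

By Theorem 1.2(i) and the bound $\mathcal Q\ge h''\|v\|^2-C\|z\|^2$, the form $\mathcal Q$ is coercive on $\mathcal C_1$ in that norm. Taking $\delta$ small finishes the proof. $\square$

In both examples, $\Omega$ is the unit disc, $\vartheta$ is the polar angle and $T=2\pi$. The second Dirichlet eigenvalue $\lambda_2$ of $-\Delta$ is double, with angular indices $\pm1$.

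**Example 5.3.** Take $\omega=\Omega$, $A=-\Delta+\frac12\partial_\vartheta$, $f=-\lambda_2y$, $g=-\varepsilon y^2/2$ and $h=u^2/2$. Consider the zero pair in case (F). Let $\Psi$ be a normalized eigenfunction of $-\Delta$, with eigenvalue $\lambda$ and angular index $l$. On the mode $e^{i\nu t}\Psi$, the second variation per unit time is
$$(\lambda-\lambda_2)^2+(\nu+l/2)^2-\varepsilon.$$
For small $\varepsilon>0$, this is uniformly positive when $\nu\in\mathbb Z$. It equals $-\varepsilon$ for $\lambda=\lambda_2$, $l=1$, $\nu=-1/2$. So quadratic growth holds for $\mathcal K=\{1\}$, while even $(G_0)$ fails for $\mathcal K=\{1,2\}$.

**Example 5.4.** Take any $\omega$, $A=-\Delta+\partial_\vartheta$, $f=y^3-\lambda y$ and $g=0$. Let $h=u^2/2$ for $|u|\le1$ and $h=+\infty$ otherwise. For $\lambda$ slightly above $\lambda_2$, bifurcation from the first eigenvalue of the half disc gives a small solution $U$ of $-\Delta U+U^3=\lambda U$. It is odd in $x_1$ and positive for $x_1>0$.

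The self-adjoint operator $\mathcal A=-\Delta+3U^2-\lambda$ is positive on functions odd in $x_1$, because $-\Delta+U^2-\lambda$ is nonnegative there. On even functions it has exactly one eigenvalue near zero, and it annihilates $\partial_\vartheta U$. Thus $\ker\mathcal A=\mathbb R\,\partial_\vartheta U$.

The rotating wave $y^*=U(|x|,\vartheta-t)$, with $u^*=0$, has costate $p^*=0$. Conditions (W) and $\Lambda=0$ hold, and $\mathcal Q=\|v\|^2$. If $v=0$, the linearized equation in the rotating frame is
$$z'+\mathcal Az=\eta\,\partial_\vartheta U.$$
For $\eta=0$ and $|\rho|=1$, $\rho\ne1$, it has no nonzero $\rho$-periodic solution. For $\rho=1$ and constant $\eta$, testing with $\partial_\vartheta U$ gives $\eta=0$, and then $z\in\ker\mathcal A$. By Theorems 1.1 and 1.2, quadratic growth holds in case (A) with $\mathcal K=\mathbb N$, although $\mathcal Q$ vanishes at $(\dot y^*,\dot u^*,0)$.

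## APPENDIX A.

We use the following standard facts [2, 12].

**(S1)** For large $\mu_0$ and $1<r<\infty$, the operators $\partial_t+A+\mu_0$ and $-\partial_t+A^*+\mu_0$ are isomorphisms from $Y^r_\tau$ onto $L^r(Q_\tau)$. Consequently $L$ is Fredholm on $kT$-periodic functions, and its range is the annihilator of $\ker L^*$. By duality and bootstrapping, a periodic $z\in L^2$ that solves $Lz=F\in L^r$, $r\ge2$, by transposition belongs to $Y^r$. The same holds for $L^*$.

**(S2)** For bounded intervals $I_0\Subset I$,
$$\|\varphi\|_{Y(I_0)}\le C\big(\|L^*\varphi\|_{L^2(I\times\Omega)}+\|\varphi\|_{L^2(I\times\Omega)}\big),$$
and likewise for $L$.

**(S3)** The space $Y(I)$ embeds in $C(\bar I;H)$ and in $L^{2(N+2)/N}(I\times\Omega)$, and compactly in $L^2(I\times\Omega)$.

We also use the unique continuation theorem of Escauriaza and Fernández [9], in the following form. Suppose that $\varphi$, locally of class $W^{2,1}_2$ in $I\times\Omega$, satisfies
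$$\Big|\partial_t\varphi+\sum(a_{ij}\varphi_{x_i})_{x_j}\Big|\le M(|\varphi|+|\nabla\varphi|).$$
If $|\varphi(t,x)|\le C_l(|x-x_0|+|t-t_0|^{1/2})^l$ near an interior point $(t_0,x_0)$ for every $l$, then $\varphi(t_0,\cdot)=0$ in $\Omega$.

The next proof adapts the elliptic density point argument of [8].

**Lemma A.1.** *Let $I$ be an open interval, and let $\varphi$, locally of class $W_2^{2,1}$, solve $L^*\varphi=0$ in $I\times\Omega$. If $\varphi$ vanishes on a set of positive measure, then $\varphi(t_0)=0$ for some $t_0\in I$.*

*Proof.* Choose a density point $(t_0,x_0)$ of the zero set with respect to the cylinders $P_r=(t_0-r^2,t_0+r^2)\times B_r(x_0)$. Put $M(r)=\sup_{P_r}|\varphi|$. Every point of $P_r$ is at parabolic distance $o(r)$ from a zero of $\varphi$. The rescaled interior Hölder estimate therefore gives $M(r)\le o(1)M(4r)$ as $r\to0$. Iteration shows that $M(r)=O(r^l)$ for every $l$, and the theorem just quoted applies. $\square$

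Below, $G'\subset\mathbb R\times\omega$ is any $T$-periodic set of positive measure. For $F\in L^2(Q_{kT})$, put
$$\|F\|_*=\sup\Big\{\int F\varphi:\ \|\varphi\|_{Y_{kT}}\le1\Big\}\le\|F\|.$$

**Lemma A.2.** *The following hold with $C$ independent of $k$.*

*(i) For $\varphi\in Y_{kT}$, we have $\|\varphi\|_{Y_{kT}}\le C(\|L^*\varphi\|+\|1_{G'}\varphi\|)$.*

*(ii) For $F\in L^2(Q_{kT})$, there are $\zeta\in Y_{kT}$ and $w\in L^2(Q_{kT})$, with $w=0$ off $G'$, such that*
$$L\zeta-w=F,\qquad\|\zeta\|+\|w\|\le C\|F\|_*.$$

*Proof.* Let $I=(-T,2T)$. We first show that, for $\varphi\in Y(I)$,
$$\int_0^T\|\varphi\|_H^2\le\frac16\int_I\|\varphi\|_H^2+C\int_I\big(\|L^*\varphi\|_H^2+\|1_{G'}\varphi\|_H^2\big).\tag{A.1}$$
Otherwise there are $\varphi_i$ of norm one in $L^2(I\times\Omega)$ with $\int_0^T\|\varphi_i\|_H^2\ge1/6$, while $L^*\varphi_i\to0$ and $1_{G'}\varphi_i\to0$. By (S2) and (S3), a subsequence converges locally in time to a solution of $L^*\varphi=0$. This solution satisfies the Dirichlet condition, vanishes on $G'$, and is nonzero on $(0,T)$.

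Lemma A.1 on $(T,2T)$ gives $\varphi(t_0)=0$ for some $t_0>T$. The adjoint equation is well posed backward in time, so $\varphi=0$ for $t<t_0$. This contradiction proves (A.1).

For $\varphi\in Y_{kT}$, sum (A.1) over $k$ successive translates by $T$. Each period is counted three times on the right, so the first term can be absorbed. Summing the squares of (S2) over the same translates proves (i).

By (i) and the Riesz theorem, there is $\varphi\in Y_{kT}$ with
$$\int\big(L^*\varphi\,L^*\tilde\varphi+1_{G'}\varphi\tilde\varphi\big)=\int F\tilde\varphi\quad\text{for all }\tilde\varphi\in Y_{kT}.$$
Put $\zeta=L^*\varphi$ and $w=-1_{G'}\varphi$. Then $L\zeta-w=F$, and $\zeta\in Y_{kT}$ by (S1). Finally,
$$\|\zeta\|^2+\|w\|^2\le\|F\|_*\|\varphi\|_{Y_{kT}}\le C\|F\|_*(\|\zeta\|+\|w\|).\qquad\square$$

**Lemma A.3.** *Fix $k$. There are a finite-dimensional space $\mathcal W\subset L^\infty(Q_{kT})$ of functions vanishing off $G'$ and a linear map $S=(S_1,S_2)$ such that*
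$$LS_1F-S_2F=F.$$
*The map $S$ is bounded from $L^r(Q_{kT})$ to $Y^r_{kT}\times\mathcal W$ for $r=2$ and $r=q$.*

*Moreover, let $(\zeta,v,\eta)$ be small in $Y^q_{kT}\times L^q(Q_{kT})\times L^\infty(0,kT)$, with $\eta=0$ in case (F). Then there is*
$$F=-(L\zeta+\eta\dot y^*-mv)+o\big(\|\zeta\|_{Y^q_{kT}}+\|v\|_{L^q}+\|\eta\|_\infty\big)\quad\text{in }L^q$$
*such that $(\zeta+S_1F,\ v+S_2F,\ \eta)$ solves (2.1).*

*Proof.* Let $\mathcal W=\{1_{G'}\varphi:\varphi\in\ker L^*\}$. By (S1), this is a finite-dimensional space of bounded functions. By Lemma A.2(i), $\int_{G'}\varphi\tilde\varphi$ is a scalar product on $\ker L^*$. Hence there is a unique $S_2F\in\mathcal W$ such that $F+S_2F$ annihilates $\ker L^*$. Let $S_1F$ be the solution of $Lz=F+S_2F$ that is orthogonal to $\ker L$. Boundedness of $S$ follows from (S1).

Substitute $(\zeta+S_1F,v+S_2F,\eta)$ into the left side of (2.1). Since $Y^q_{kT}\subset L^\infty$, assumption (H1) shows that the result is a $C^1$ function of $(F,\zeta,v,\eta)$ with values in $L^q$. It vanishes at the origin, and its derivative there is
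$$(F,\zeta,v,\eta)\mapsto F+L\zeta+\eta\dot y^*-mv.$$
The implicit function theorem gives the assertion. $\square$
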